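\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\Tb{{\bar T}}
\def\qb{{\bar q}}
\def\E{{\mathbb E}}
\def\cE{{\mathcal E}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A fractional union bound and optimal confidence intervals on the average success probability of Bernoulli trials with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
One-sided confidence intervals based on the number of successes are studied for Bernoulli trials whose success probabilities may depend arbitrarily on the past. The worst-case error probability of every such interval is determined up to a constant factor, provided that the success frequency is bounded away from 0 and 1 and that the number of rounds is at least polylogarithmic in the inverse error. The answer is a fractional union bound: near the frequency $p$, the binomial error probabilities of different counts combine in the $\ell^r$ norm with $r=1/(1-2p)^2$. This gives a complete family of optimal intervals, up to a constant factor in the error level. It also gives the missing factor in Kato's inequality, and shows that the envelope proposed by Kato is valid at high confidence exactly for $|1-2p|\leq 1/\sqrt2$. When the average success probability is fixed in advance, memory is shown to cost at most a factor of two, for any number of rounds.
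\end{abstract}

\maketitle

\section{Introduction}

Let $T_1,\ldots,T_n\in\{0,1\}$ be the outcomes of $n$ games played in sequence by a device with memory. The variables are adapted to a filtration $(\cF_i)$, and nothing is assumed about the conditional success probabilities $q_i=P(T_i=1|\cF_{i-1})$. We call such a process a \emph{source} and write
\begin{equation}
S_t=\sum_{i\leq t}T_i,\qquad A_t=\sum_{i\leq t}q_i,\qquad M_t=S_t-A_t,\qquad \Tb=\frac{S_n}n,\qquad \qb=\frac{A_n}n .
\end{equation}
Device-independent certification and quantum key distribution require bounds on the random quantity $\qb$. We consider lower bounds $\hat q(S_n)\in[0,1]$ that depend only on the count $S_n$. Upper bounds follow by exchanging successes and failures. The worst-case error of $\hat q$ on a set $\cC$ of counts is
\begin{equation}\label{eq:error}
\cE(\hat q,\cC)=\sup_{\text{sources}}P\big(\qb<\hat q(S_n),\ S_n\in\cC\big).
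\end{equation}
We describe a bound by its \emph{nominal levels}
\begin{equation}\label{eq:nominal}
\alpha_k=P\big(\mathrm{Bin}(n,\hat q(k))\geq k\big)=I_{\hat q(k)}(k,n-k+1),
\end{equation}
where $I$ is the regularized incomplete Beta function. The Clopper-Pearson bound~\cite{CP34} has $\alpha_k=\alpha$ for all $k\geq1$.

For independent trials the problem is solved. Following Hoeffding~\cite{Hoeffding56} and Agnew~\cite{Agnew74}, Mattner and Tasto~\cite{Mattner15} and Bancal and Sekatski~\cite{BS22} described the largest valid increasing bound, which is optimal in the sense of Buehler~\cite{Buehler57}. It equals the Clopper-Pearson bound when $\alpha\leq1/4$ and $k\geq2$. The last section of~\cite{BS22} proposes to use this bound for sources with memory as well. Three rounds suffice to see that this can fail. The bound is then $\alpha/3$ at $k=1$, so a source that takes $q_1$ just below $\alpha$, and $q_2=q_3=0$ after a success, causes an error with probability almost $\alpha$. After a failure, it gets a further chance by aiming at $k=2$.

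Bounds that do tolerate memory usually come from exponential supermartingales~\cite{Azuma67,Freedman73}. Kato's inequality~\cite{Kato20} has the right exponent at a frequency guessed in advance, and Kato asked whether the envelope of his bounds could be used without a guess. Mannalath \emph{et al.}~\cite{Mannalath26} weaken the dependence on the guess by the method of mixtures~\cite{Robbins70}, at the price of a further prefactor. Recently, Storopoli~\cite{Storopoli26} obtained sharp bounds for an unrestricted number of rounds, where the worst case is described by a Poisson process, and showed that the coverage of a binomial limit can tend to zero under feedback. The situation differs when $n$ is prescribed and $\Tb$ is not small, as in a Bell test. A source that changes its target count must then vary the $q_i$, which lowers the variance it can produce. Neither the largest nominal level nor the union bound gives the right error.

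Our main result, Theorem~\ref{thm:main}, determines Eq.~\eqref{eq:error} in this regime for arbitrary $\hat q$, up to a constant factor. The answer involves the exponent
\begin{equation}
\theta(x)=(1-2x)^2 .
\end{equation}
In the simplest case, $\cC$ consists of a bounded number of counts $k=pn+o(n)$ that are not too close to each other. Then, at high confidence,
\begin{equation}\label{eq:intro}
\cE(\hat q,\cC)=(2+o(1))\Big(\sum_{k\in\cC}\alpha_k^{1/\theta(p)}\Big)^{\theta(p)} .
\end{equation}
This is a maximum at $p=1/2$, and it approaches a sum as $p\to0$ or $1$. The general case identifies the optimal intervals (Corollary~\ref{cor:optimal}). One cuts the frequencies into cells $J$ of length $1/\log(1/\alpha)$, chooses weights $\rho_J$ of sum one, and uses in cell $J$ the Clopper-Pearson bound at level
\begin{equation}
\alpha\,\rho_J^{\,\theta_J},
\end{equation}
where $\theta_J$ is the value of $\theta$ on the cell. The union bound would require the smaller level $\alpha\rho_J$. Up to a constant factor in $\alpha$, all these bounds are valid, and every valid bound lies below one of them.

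We do not evaluate this constant, which depends on the distance of the frequencies from $0$ and $1$. Fully explicit bounds, valid for all $n$ and all counts, are given in Proposition~\ref{prop:two} and Corollary~\ref{cor:explicit}. Intervals that use the order of the outcomes, such as those of~\cite{Howard21}, are outside the scope of this work.

\section{The cumulative distribution function under memory}

Let $B_n(k,a)=P(\mathrm{Bin}(n,a/n)\geq k)$. We use two classical facts. First, independent Bernoulli trials with total mean $a\leq k-1$ satisfy $P(S_n\geq k)\leq B_n(k,a)$~\cite{Hoeffding56}. Second, if the mean of a binomial distribution is an integer, it is also a median~\cite{Kaas80}.

Maximizing $P(S_n\geq k,\ A_n\leq a)$ over sources is the allocation problem of Derman, Lieberman and Ross~\cite{DLR75}. Bentkus~\cite{Bentkus04} proved a binomial comparison with constant $e$ for $[0,1]$-valued variables with deterministic conditional means, and Storopoli~\cite{Storopoli26} a Poisson comparison with constant $2$ for the lower tail. The following bound keeps the number of rounds fixed. The linear piece in its proof is modeled on Lemma~4 of~\cite{BS22}.

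\begin{proposition}\label{prop:two}
For every source, every integer $1\leq k\leq n$ and every $a\in[0,n]$,
\begin{equation}
P(S_n\geq k,\ A_n\leq a)\leq 2B_n(k,a).
\end{equation}
\end{proposition}

\begin{proof}
For integers $n\geq0$ and $k$, set $U_n(k,a)=0$ if $a<0$ or $k>n$. In the other cases set
\begin{equation}
U_n(k,a)=\begin{cases}
1 & a\geq k\\
1-(k-a)\gamma_n(k) & k-1\leq a<k\\
2B_n(k,a) & a\leq k-1,
\end{cases}
\qquad \gamma_n(k)=1-2B_n(k,k-1).
\end{equation}
The median property gives $0\leq\gamma_n(k)\leq1$, so $0\leq U_n\leq1$.

We first show that $U_n\leq2B_n$ for $a\in[0,n]$. For $a\geq k$ this is the median property. The derivative $\partial_aB_n(k,a)=P(\mathrm{Bin}(n-1,a/n)=k-1)$ is unimodal in $a$, and nondecreasing for $a\leq k-1$. Hence $G=2B_n-U_n$ is first convex and then concave on $[k-1,k]$. With $Y\sim\mathrm{Bin}(n,(k-1)/n)$, we have $\partial_aB_n(k,k-1)=P(Y=k-1)$, and therefore
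\begin{equation}
G(k-1)=0,\qquad G'(k-1)=2P(Y\geq k-1)-1\geq0,\qquad G(k)\geq0 .
\end{equation}
It follows that $G\geq0$ on this interval.

Next we show, for every $q\in[0,1]$, that
\begin{equation}\label{eq:bellman}
f(a):=qU_{n-1}(k-1,a-q)+(1-q)U_{n-1}(k,a-q)\leq U_n(k,a).
\end{equation}
This is immediate unless $1\leq k\leq n$ and $q\leq a<k$. For $n=1$ it then reads $q\leq a$. For $n\geq2$ there are three cases.
\begin{itemize}
\item Let $a\leq k-1$. Since $U_{n-1}\leq 2B_{n-1}$, the value $f(a)$ is at most twice the probability of $k$ or more successes in $n$ independent trials of total mean $a$. Hoeffding's theorem gives Eq.~\eqref{eq:bellman}. The choice $q=0$, $a=k-1$ also shows that $U_{n-1}(k,\cdot)\leq U_n(k,\cdot)$ on $[k-1,k]$.
\item Let $a\geq k-1+q$ and $d=k-a\leq1-q$. Then $f(a)\leq1-(1-q)(d+q)\gamma_n(k)\leq1-d\gamma_n(k)$.
\item Let $k-1<a<k-1+q$, which forces $k\geq2$. On $[k-1,k-1+q]$ the first term of $f$ is linear and the second is convex, while $U_n(k,\cdot)$ is linear. The inequality holds at both endpoints, hence in between.
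\end{itemize}
Thus $U_{n-t}(k-S_t,a-A_t)$ is a supermartingale. Its final value is the indicator of $\{S_n\geq k,\ A_n\leq a\}$.
\end{proof}

We call a pair $(k,b)$ a \emph{target}, and say that it is \emph{reached} if $S_n=k$ and $M_n\geq b$. Let $\sigma(x)=\sqrt{x(1-x)}$, and let $\bar\Phi$ be the standard normal tail. Rounds with $q_i\in\{0,1\}$ leave $M$ unchanged and can be used to adjust the count, a device also used in~\cite{Storopoli26}. This shows that the factor $2$ cannot be improved.

\begin{lemma}\label{lem:reflect}
Let $n\to\infty$, with $k/n$ in a compact subset of $(0,1)$ and $u=b/(\sigma(k/n)\sqrt n)$ in a compact subset of $(0,\infty)$. The supremum of the probability of reaching $(k,b)$ is $2\bar\Phi(u)+o(1)$.
\end{lemma}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:two} with $a=k-b$ and the central limit theorem. For the lower bound, play $q_i=k/n$ until $M_t\geq b$. By Donsker's theorem and the reflection principle, this happens before time $(1-\delta)n$ with probability $2\bar\Phi(u/\sqrt{1-\delta})+o(1)$. With probability tending to one, fewer than $k$ successes and fewer than $n-k$ failures have occurred by then. Deterministic rounds now bring the count to $k$. Finally let $\delta\to0$.
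\end{proof}

\section{A fractional union bound}\label{sec:union}

Given exponents $\theta_j\in[0,1]$, define for a finite nonnegative vector $v$
\begin{equation}\label{eq:norm}
\|v\|=\inf\Big\{\max_j v_j\rho_j^{-\theta_j}\ :\ \rho_j>0,\ \sum_j\rho_j=1\Big\}.
\end{equation}
This is the norm of a sequence space with variable exponent~\cite{Orlicz31}. If all $\theta_j$ equal $\theta$, it is the $\ell^{1/\theta}$ norm. The properties (N1)--(N3) used below are proved in Appendix~\ref{app}.

In this section $\Lambda\geq2$ is fixed, $H$ is large, and $n\geq H^4$. We consider targets $(k_j,b_j)$ with distinct counts such that
\begin{equation}\label{eq:standing}
\frac1\Lambda\leq\frac{k_j}n\leq1-\frac1\Lambda,\qquad \frac1\Lambda\leq\frac{b_j}{\sqrt{nH}}\leq\Lambda,\qquad \#\{j:y\leq k_j\leq y+n/H\}\leq\Lambda\ \text{ for all }y .
\end{equation}
Their exponents are $\theta_j=\theta(k_j/n)$. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\Lambda$. We will choose a small constant $\bar w$ and then a large constant $\bar K$. Until Proposition~\ref{prop:union}, the other constants do not depend on these two, and we assume that the set $\{k_j/n\}$ has diameter $W\leq\bar w$.

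The idea is to show that the norm of the chances of reaching the individual targets is almost a martingale under the best play. Its convexity produces a gain, and the need to play one $q$ for all targets produces a loss. The two cancel at the exponent $\theta$. Power transformations play a similar role in stochastic control~\cite{Zariphopoulou01}.

At time $t$, with $m=n-t$ rounds left, we describe target $j$ by
\begin{equation}
x_j=\frac{k_j-S_t}m,\qquad \lambda_j=\frac{b_j-M_t}{m\sigma(x_j)^2},\qquad h_j=\frac m2\lambda_j^2\sigma(x_j)^2,\qquad V_j=\frac{e^{-h_j}}{\sqrt{m\ell^2}},
\end{equation}
where $\ell=\sqrt{H/n}$. Let $K_s=2^{-s}H$ and $t_s=n-\lceil2^{-s}n\rceil$, and let $s_*$ be the last index with $K_{s_*}\geq\bar K$. For $0\leq s<s_*$, \emph{stage} $s$ runs from $t_s$ to $t_{s+1}$. Within this stage we write $K=K_s$. A target is \emph{dropped} for good at the first time $t\in(t_s,t_{s+1}]$ at which
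\begin{equation}\label{eq:drop}
|x_j(t)-x_j(t_s)|+|\lambda_j(t)-\lambda_j(t_s)|/\ell>K^{-1/4}.
\end{equation}
Before that time it is \emph{live}. One round changes $x_j$ and $\lambda_j$ by $O(1/m)$, and the tolerances in Eq.~\eqref{eq:drop} grow geometrically with $s$. Hence, for $\bar K$ large and up to and including the dropping time,
\begin{equation}\label{eq:live}
x_j=\frac{k_j}n+O(K^{-1/4}),\qquad \lambda_j=\lambda_j(0)\big(1+O(K^{-1/4})\big)\asymp\ell,\qquad h_j\asymp m\ell^2\asymp K,\qquad \ell\leq K^{-3/2}.
\end{equation}
A live target has $0\leq k_j-S_t\leq m$, so there are $O(K)$ live targets.

\begin{lemma}\label{lem:drop}
Consider any source, and condition on $\cF_{t_s}$. Let $V_*$ be the largest $V_j(t_s)$ among live targets. The probability that some target is dropped in stage $s$ and later reached is at most $CV_*/K$. The same bound holds for the expected sum, over the targets dropped in stage $s$, of $V_j$ at the dropping time.
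\end{lemma}

\begin{proof}
Fix a target and omit its index. With $d=b-M_t$, put $\mu=\lambda(1-x)=d/(mx)$ and $\nu=\lambda x=d/(m(1-x))$, so that $h=\frac m2[x\mu^2+(1-x)\nu^2]$. Let primes denote values at a later time $t'$. Expanding the squares gives the identity
\begin{equation}\label{eq:identity}
h'=h-\sum_{i=t+1}^{t'}Y_i+\frac{m'}2\Big[x'(\mu'-\mu)^2+(1-x')(\nu'-\nu)^2\Big],\qquad Y_i=\lambda(T_i-q_i)-\frac{\lambda^2}2(T_i-x)^2 ,
\end{equation}
where $\lambda$ and $x$ are frozen at time $t$. Moreover
\begin{equation}
\E[e^{Y_i}|\cF_{i-1}]=1-\tfrac12\lambda^2(q_i-x)^2+O(\ell^3)\leq1+C\ell^3 .
\end{equation}
Since $m\ell^3=O(1)$, the conditional expectation of $\exp\sum_iY_i$ is at most $C$ at any stopping time.

We use this twice. If the target is reached, then $\sum_{i>t}Y_i\geq\lambda d-\frac12\lambda^2m\sigma(x)^2=h$. So from the dropping time $\tau$, the target is reached with conditional probability at most $Ce^{-h(\tau)}$.

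Now take $t=t_s$ and $t'=\tau$. Since $\lambda=\mu+\nu$ and $x=\nu/\lambda$, Eq.~\eqref{eq:drop} implies $|\mu'-\mu|+|\nu'-\nu|\geq c\ell K^{-1/4}$. The last term of Eq.~\eqref{eq:identity} is therefore at least $c\sqrt K$, and
\begin{equation}
\E\big[e^{-h(\tau)};\ \tau\leq t_{s+1}\big]\leq Ce^{-c\sqrt K}e^{-h(t_s)}\leq C\sqrt K\,e^{-c\sqrt K}\,V_* .
\end{equation}
Summing over the $O(K)$ live targets and using $V_j\leq e^{-h_j}$ proves both claims.
\end{proof}

During a stage we replace Eq.~\eqref{eq:norm} by nested norms with constant exponents. Put $\epsilon=K^{-1/8}$. Let $w_0=\max(W,\epsilon)$ in stage $0$, and $w_0=\epsilon$ in later stages, so that $w_0\leq\bar w$ for $\bar K$ large.

The live values $x_j(t_s)$ lie in an interval of length $w_0$. This is clear for $s=0$. For $s\geq1$, the difference $x_j-x_{j'}=(k_j-k_{j'})/m$ was multiplied by at least $3/2$ during the previous stage. By Eq.~\eqref{eq:drop} it changed by $O(K^{-1/4})$, so it is itself $O(K^{-1/4})\leq\epsilon$.

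Divide this interval dyadically into intervals of length $w_i=2^{-i}w_0$, for $i=0,\ldots,L$, where $\epsilon\leq w_L<2\epsilon$. These are the nodes of a binary tree. Each live target is attached, as a leaf at level $L+1$, to the last interval containing $x_j(t_s)$. If $G$ is a node of level $i$ with center $c_G$, Eq.~\eqref{eq:live} shows that its targets satisfy
\begin{equation}\label{eq:node}
|x_j(t)-c_G|\leq w_i,\qquad |k_j/n-c_G|\leq w_i
\end{equation}
throughout the stage. Define
\begin{equation}
1/r_G^\pm=\theta(c_G)\pm\sqrt{w_i},
\end{equation}
except that $r_G^-=\infty$ if $\theta(c_G)<2\sqrt{w_i}$. For $\bar w$ small, all finite exponents lie in $[1,\epsilon^{-1/2}]$. Give leaf $j$ the value $V_j$, or $0$ once it is dropped. Give node $G$ the $\ell^{r_G^\pm}$ norm of the values of its children, and let $N^\pm$ be the value of the root.

In dimension $\kappa$, the $\ell^r$ and $\ell^{r'}$ norms differ by a factor of at most $\kappa^{|1/r-1/r'|}$. Applying this and (N3) level by level gives, for the vector $V$ of live values,
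\begin{equation}\label{eq:nested}
N^\pm=\|V\|\,\exp O\big(\sqrt{w_0}+\sqrt\epsilon\log K\big).
\end{equation}

\begin{lemma}\label{lem:step}
Consider a round of stage $s$ played with success probability $q$. Let $\tilde N^\pm$ be the values after this round, before any new target is dropped. If $\bar w$ is small enough, then
\begin{align}
\E[\tilde N^+|\cF_t]&\leq\big(1+CK^{-1/4}/m\big)N^+\qquad\text{for every }q\in[0,1],\\
\E[\tilde N^-|\cF_t]&\geq\big(1-CK^{-1/4}/m\big)N^-\qquad\text{for some $q$ determined by the past.}
\end{align}
\end{lemma}

\begin{proof}
We treat both signs together and assume that some target is live. At a node with $r_G^-=\infty$, keep only a child of largest value and set $r_G^-=1$. This leaves $N^-$ unchanged and can only lower $\tilde N^-$. We may therefore assume that all exponents are finite.

Choose a random leaf by descending from the root, moving from $G$ to a child with probability (value of the child\,/\,value of $G$)$^{r_G}$. Let $\omega_j$ be the resulting distribution and $\av{\cdot}$ its mean. For a vector $f=(f_j)$, let $f_{(i)}$ be its conditional mean given the node of level $i$, and let $\Delta_if=f_{(i+1)}-f_{(i)}$. Let $r_i$ be the exponent of that node. The increments $\Delta_if$ are orthogonal. In particular, with $X_j=x_j-q$ and $D_i=\av{(\Delta_ix)^2}$,
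\begin{equation}\label{eq:orth}
\av{X_{(i)}^2}=\av X^2+\sum_{i'<i}D_{i'},\qquad D:=\av{X^2}=\av X^2+\sum_{i=0}^LD_i .
\end{equation}

\emph{Step 1: expansion.} Let $T$ be the outcome of the round. Then $\mu'-\mu=-(T-q-\mu T)/(m'x')$, and similarly for $\nu$. By Eq.~\eqref{eq:identity} and $1/m=O(\ell^2)$, the increment of $\log V_j$ is
\begin{equation}
\xi_j=\lambda_j(T-q)-\frac{\lambda_j^2}2(T-x_j)^2+\frac1{2m}\Big(1-\frac{(T-q)^2}{\sigma(x_j)^2}\Big)+O(\ell^3).
\end{equation}
If $F=r^{-1}\log\sum_ae^{rF_a}$, then along any line, with weights proportional to $e^{rF_a}$,
\begin{equation}
F'=\mathrm{mean}(F_a'),\qquad F''=\mathrm{mean}(F_a'')+r\,\mathrm{Var}(F_a'),\qquad F'''=\mathrm{mean}(F_a''')+3r\,\mathrm{Cov}(F_a',F_a'')+r^2\mathrm{Cum}_3(F_a'),
\end{equation}
where $\mathrm{Cum}_3$ is the third central moment. By induction on the tree, the first two derivatives of $\log N$ in the direction $\xi$ are $\av\xi$ and $\sum_i\av{r_i(\Delta_i\xi)^2}$. At every node and every point of the line, the first derivative is $O(\ell)$ and the second is $O(\epsilon^{-1/2}\ell^2)$. Hence the third derivative of $\log N$ is $O((L+1)\ell^3/\epsilon)=O(K^{-1/4}/m)$.

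We exponentiate, average over $T$, and use $\av{\lambda^2}=\av\lambda^2+\sum_i\av{(\Delta_i\lambda)^2}$ and $1-\sigma(q)^2/\sigma(x_j)^2=O(|X_j|)$. The result is
\begin{equation}\label{eq:step1}
\frac{\E[\tilde N|\cF_t]}N=1+\frac12Q(\lambda)+O\Big(\frac{\sqrt D+K^{-1/4}}m\Big),\qquad Q(f)=\sigma(q)^2\sum_{i=0}^L\av{(r_i-1)(\Delta_if)^2}-\av{f^2X^2}.
\end{equation}

\emph{Step 2: the targets that matter have almost the same $h_j$.} Let $h_*=\min_jh_j$, $\lambda_*=\sqrt{2h_*/m}\asymp\ell$ and $g=1/\sigma$. We also write $g$ for the vector $(g(x_j))$. Since $\lambda_j=\sqrt{2h_j/m}\,g(x_j)$,
\begin{equation}
\lambda_j=\lambda_*g(x_j)+\zeta_j,\qquad |\zeta_j|\leq C\ell\,(h_j-h_*)/K .
\end{equation}
All exponents are at least one, so $\omega_j\leq V_j/N\leq e^{-(h_j-h_*)}$. There are $O(K)$ targets, so those with $h_j-h_*>2\log K$ contribute $O(1)$ to $\av{(h-h_*)^2}$. Thus $\av{\zeta^2}=O(\log^2K/(Km))$. The variance of $g$ is $O(D)$, and the Cauchy-Schwarz inequality gives
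\begin{equation}
|Q(\lambda)-\lambda_*^2Q(g)|\leq C\epsilon^{-1/2}\Big(\ell\sqrt{D\av{\zeta^2}}+\av{\zeta^2}\Big)\leq C\epsilon\ell^2D+C\epsilon^{-2}\av{\zeta^2}.
\end{equation}
Also $\sqrt D/m\leq\epsilon\ell^2D+1/(\epsilon\ell^2m^2)$. Therefore
\begin{equation}\label{eq:step2}
\frac{\E[\tilde N|\cF_t]}N=1+\frac{\lambda_*^2}2\big[Q(g)+O(\epsilon D)\big]+O\big(K^{-1/4}/m\big).
\end{equation}

\emph{Step 3: the sign of $Q(g)$.} The exponent $\theta$ enters through the identity
\begin{equation}
g'(x)^2=\frac{\theta(x)}{1-\theta(x)}\,g(x)^4 .
\end{equation}
Let $G$ be a node of level $i$ with at least two children. The $x_j$ are always ordered like the $k_j$, so for two children of $G$, all the $x_j$ of one lie below all those of the other. By Eq.~\eqref{eq:node}, the difference of the means of $g$ on the two children is then $g'(c_G)+O(w_i)$ times the difference of the means of $x$. A variance is half the mean squared difference of two independent copies, so
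\begin{equation}
\av{(\Delta_ig)^2\,|\,G}=\frac{\tilde\theta}{1-\tilde\theta}\,g(c_G)^4\av{(\Delta_ix)^2\,|\,G}
\end{equation}
for some $\tilde\theta=\theta(c_G)+O(w_i)$ in $[0,1)$. The number
\begin{equation}
(r_G-1)\frac{\tilde\theta}{1-\tilde\theta}=1+\frac{r_G}{1-\tilde\theta}\Big(\tilde\theta-\frac1{r_G}\Big)
\end{equation}
is at most $1-\frac12\sqrt{w_i}$ for $r_G^+$, and at least $1+\frac12\sqrt{w_i}$ for $r_G^-$. We also have $\sigma(q)^2g(c_G)^2=1+O(|X_{(i)}|+w_i)$. This controls the first term of $Q(g)$.

For the second term, let $\psi(x)=g(x)^2(x-q)^2$, so that $\frac12\psi''(x)=g(x)^2+O(|x-q|)$. Taylor's formula along the martingale $x_{(i)}$ gives
\begin{equation}
\av{g^2X^2}=\psi(\av x)+\sum_{i=0}^L\av{\big[g(c_G)^2+O(|X_{(i)}|+w_i)\big](\Delta_ix)^2},
\end{equation}
where $G$ is the node of level $i$. The leading terms cancel. Since $g^2\geq4$, we obtain for $N^\pm$
\begin{equation}\label{eq:step3}
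\pm Q(g)\leq\mp\psi(\av x)-2\sum_i\sqrt{w_i}\,D_i+C\sum_i\av{(|X_{(i)}|+w_i)(\Delta_ix)^2}.
\end{equation}
From $|\Delta_ix|\leq2w_i$ we get $|X_{(i)}|(\Delta_ix)^2\leq w_i\big(X_{(i)}^2+(\Delta_ix)^2\big)$. By Eq.~\eqref{eq:orth}, $\sum_{i>i'}w_i\leq w_{i'}$ and $\epsilon\leq w_L$, both the last sum in Eq.~\eqref{eq:step3} and the term $\epsilon D$ in Eq.~\eqref{eq:step2} are
\begin{equation}
O\Big(w_0\av X^2+\sum_iw_iD_i\Big).
\end{equation}
For $\bar w$ small, the terms $w_iD_i$ are absorbed by $-2\sqrt{w_i}D_i$. For $N^+$, the term $w_0\av X^2$ is absorbed by $-\psi(\av x)\leq-4\av X^2$, so the bracket in Eq.~\eqref{eq:step2} is nonpositive for every $q$. For $N^-$ we choose $q=\av x$. Then $\av X=0=\psi(\av x)$, and the bracket is nonnegative.
\end{proof}

We can now combine the stages. The restriction $W\leq\bar w$ is no longer needed.

\begin{proposition}\label{prop:union}
Assume Eq.~\eqref{eq:standing}, $n\geq H^4$ and $H\geq H_0(\Lambda)$. Let $\Pi$ be the supremum over sources of the probability that some target is reached, and let
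\begin{equation}\label{eq:v}
v_j=H^{-1/2}e^{-h_j(0)},\qquad h_j(0)=\frac{b_j^2}{2n\sigma(k_j/n)^2}.
\end{equation}
Then $\Pi\asymp\|v\|$. If moreover $H\to\infty$, $W\to0$, $H\min_{j\neq j'}|k_j-k_{j'}|/n\to\infty$ and $\max_j|h_j(0)/H-1|\to0$, then $\Pi=(1+o(1))\|v\|/\sqrt\pi$.
\end{proposition}

\begin{proof}
Split the targets into a bounded number of groups of diameter at most $\bar w$. Both $\Pi$ and $\|v\|$ lie between the maximum and the sum of their values on the groups. We may thus assume $W\leq\bar w$.

Let $Z_s$ be the norm of the live values $V_j(t_s)$, so that $Z_0=\|v\|$. Dropping targets does not increase $N^+$, and it lowers $N^-$ by at most the sum of the dropped values. Lemmas~\ref{lem:drop} and~\ref{lem:step} and Eq.~\eqref{eq:nested} therefore give
\begin{equation}\label{eq:chain}
\E Z_{s+1}\leq e^{\beta_s}\E Z_s\ \text{ for every source},\qquad \E Z_{s+1}\geq e^{-\beta_s}\E Z_s\ \text{ for the source of Lemma~\ref{lem:step}}.
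\end{equation}
Here $\beta_s=O(K_s^{-1/16}\log K_s)$, with an additional term $O(\sqrt W)$ for $s=0$. Thus $\sum_s\beta_s=O(\sqrt W+\bar K^{-1/16}\log\bar K)$. By Lemma~\ref{lem:drop}, the probability of reaching a target that was dropped in any stage is at most $C\sum_s\E Z_s/K_s=O(\|v\|/\bar K)$.

At time $t_{s_*}$ we have $K_{s_*}<2\bar K$ and $m\geq H^3$. Fix $\bar K$ and let the constants depend on it. If some target is live, then $Z_{s_*}\asymp1$ by Eq.~\eqref{eq:live}. By Lemma~\ref{lem:reflect}, the source can then reach that target with probability bounded below. If no target is live, then $Z_{s_*}=0$. The best conditional probability of reaching a live target is therefore comparable to $Z_{s_*}$, and Eq.~\eqref{eq:chain} gives $\Pi\asymp\|v\|$.

For the second claim, let $o(1)$ refer to the limit $H\to\infty$ followed by $\bar K\to\infty$. The separation of the counts leaves at most one live target at time $t_{s_*}$. By Eq.~\eqref{eq:live}, it has $h_j=(1+o(1))m\ell^2$. By Lemma~\ref{lem:reflect}, the best probability of reaching it is
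\begin{equation}
(2+o(1))\bar\Phi\big(\sqrt{2h_j}\big)=(1+o(1))\,V_j/\sqrt\pi=(1+o(1))\,Z_{s_*}/\sqrt\pi .
\end{equation}
Since $\sum_s\beta_s=o(1)$, the claim follows from Eq.~\eqref{eq:chain}.
\end{proof}

\section{One-sided confidence intervals}

Given $H\geq1$, divide the frequencies into cells $J=[x_J,x_J+1/H)$, where $x_J\in\{0,1/H,2/H,\ldots\}$ and $x_J<1$. There are at most $2H$ cells. To a bound $\hat q$ and a set $\cC$ of counts we associate
\begin{equation}
\alpha_J=\max\{\alpha_k:k\in\cC,\ k/n\in J\},\qquad \theta_J=\theta(x_J),\qquad \alpha_*=\max_J\alpha_J ,
\end{equation}
with $\alpha_J=0$ for an empty cell. Let $\|\bm\alpha\|$ be the norm~\eqref{eq:norm} of $(\alpha_J)$ with exponents $\theta_J$.

\begin{theorem}\label{thm:main}
Let $0<\eta<1/2$, $H\geq1$, $n\geq H^4$ and $\cC\subset[\eta n,(1-\eta)n]$. Let $\hat q$ be any bound with $e^{-2H}\leq\alpha_*\leq e^{-H/2}$.
\begin{itemize}
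\item[(a)] There is a constant $C_\eta$, depending only on $\eta$, such that
\begin{equation}
\|\bm\alpha\|/C_\eta\leq\cE(\hat q,\cC)\leq C_\eta\|\bm\alpha\| .
\end{equation}
\item[(b)] Let $\eta$ be fixed and $H=\log(1/\alpha_*)\to\infty$. Suppose that $\cC$ has diameter $o(n)$, and that its smallest gap divided by $n/H$ tends to infinity. Then
\begin{equation}
\cE(\hat q,\cC)=(2+o(1))\|\bm\alpha\| .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
A source can play a constant probability just below $\hat q(k)$ until the $k$-th success, and zero afterwards. Hence
\begin{equation}\label{eq:trivial}
\cE(\hat q,\cC)\geq\alpha_* .
\end{equation}
Since also $\cE\leq1\leq e^{2H}\alpha_*$ and $\alpha_*\leq\|\bm\alpha\|\leq2H\alpha_*$, part (a) holds for bounded $H$. Assume from now on that $H$ is large.

In a cell with $0<\alpha_J<e^{-4H}$, we raise $\alpha_J$ to $e^{-4H}$ when proving the upper bound, and we remove the cell when proving the lower bound. By (N1), this changes $\|\bm\alpha\|$ by at most $2He^{-4H}\leq\|\bm\alpha\|/2$.

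An error at count $k$ means that $M_n>k-n\hat q(k)$. Let $b_J$ be the smallest of these margins in the nonempty cell $J$. By Eq.~\eqref{eq:cramer} and the monotonicity of $\alpha_k$ in the margin,
\begin{equation}\label{eq:cell}
b_J\asymp\sqrt{nH},\qquad \alpha_J\asymp H^{-1/2}\exp\Big(-\frac{b_J^2}{2n\sigma(x_J)^2}\Big).
\end{equation}
The last expression changes by a bounded factor if $n$, $x_J$ or $b_J$ changes by a relative amount $O(1/H)$. By (N2), the norm changes by a factor $1+o(1)$ if the exponents change by $O(1/H)$.

For the lower bound, let $k_J$ be a count with margin $b_J$. Reaching one of the targets $(k_J,b_J+1)$ produces an error, and Proposition~\ref{prop:union} applies with $\Lambda$ depending only on $\eta$.

For the upper bound, let $k_J$ be the largest count of $\cC$ in cell $J$. Extend any source by $\lceil n/H\rceil$ deterministic rounds that raise the count to $k_J$ whenever $S_n\in\cC$ and $\Tb\in J$. If the original source produces an error, the extended one reaches a target $(k_J,b_J)$. Proposition~\ref{prop:union} with $n+\lceil n/H\rceil$ rounds completes the proof of (a).

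In case (b), each cell eventually contains at most one count. By Proposition~\ref{prop:two} and (N1), removing the counts with $\alpha_k<\alpha_*/H^2$ changes both sides by $O(\alpha_*/H)$. To each remaining count we associate the target with margin $k-n\hat q(k)$ for the upper bound, and with this margin plus one for the lower bound. In both cases Eq.~\eqref{eq:cramer} gives, uniformly, $h_j(0)=(1+o(1))H$ and $\alpha_k=(1+o(1))v_j/(2\sqrt\pi)$. The second part of Proposition~\ref{prop:union} gives the result.
\end{proof}

For a bounded number of counts near $pn$, (N2) allows us to replace all exponents by $\theta(p)$. Part (b) then becomes Eq.~\eqref{eq:intro}. The sources used in the lower bounds choose $q_i$ as a deterministic function of the previous outcomes, so they need no hidden randomness.

\section{Optimality}

Fix $\eta$, and let $\cC_\eta$ be the set of all counts in $[\eta n,(1-\eta)n]$. For $\alpha\leq1/e$, take $H=\log(1/\alpha)$. For positive weights $\rho_J$ of sum one on the cells that meet $\cC_\eta/n$, define
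\begin{equation}\label{eq:family}
\hat q^{\,\rho}_\alpha(k)=I^{-1}_{\alpha\rho_J^{\theta_J}}(k,n-k+1)\qquad\text{for }k\in\cC_\eta,\ k/n\in J ,
\end{equation}
and $\hat q^{\,\rho}_\alpha(k)=0$ for the other counts.

\begin{corollary}\label{cor:optimal}
There is a constant $C$, depending only on $\eta$, such that the following holds for $n\geq\log^4(1/\alpha)$.
\begin{itemize}
\item[(i)] For every $\rho$, we have $\alpha/C\leq\cE(\hat q^{\,\rho}_\alpha,\cC_\eta)\leq C\alpha$.
\item[(ii)] If $\cE(\hat q,\cC_\eta)\leq\alpha/C$, then there are weights $\rho$ such that $\hat q(k)\leq\hat q^{\,\rho}_\alpha(k)$ for all $k\in\cC_\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
The vector $(\alpha\rho_J^{\theta_J})$ has norm at most $\alpha$ by definition. Its norm is also at least $\alpha$, because any other weights $\rho'$ satisfy $\rho'_J\leq\rho_J$ for some $J$. Its largest entry lies in $[\alpha/(2H),\alpha]$, so Theorem~\ref{thm:main} gives (i).

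For (ii), Eq.~\eqref{eq:trivial} gives $\alpha_*\leq\alpha$. If $\alpha_*\geq e^{-2H}$, the theorem gives $\|\bm\alpha\|<\alpha$ when $C>C_\eta$. Otherwise $\|\bm\alpha\|\leq2He^{-2H}<\alpha$. In both cases, Eq.~\eqref{eq:norm} provides weights with $\alpha_J\leq\alpha\rho_J^{\theta_J}$ for all $J$.
\end{proof}

The family~\eqref{eq:family} thus takes the place of the single optimal bound of the independent case. The weights express which frequencies the experimenter expects. Equal weights give nominal levels of order $\alpha\,[\log(1/\alpha)]^{-(1-2\Tb)^2}$, whereas the union bound over the same cells gives $\alpha/\log(1/\alpha)$.

The bounds~\eqref{eq:family} need not be increasing, but $\max_{k'\leq k}\hat q(k')$ always has the same worst-case error as $\hat q$ over the set of all counts. Indeed, a source can switch to $q_i=0$ as soon as $A_t<n\hat q(S_t)$.

\section{An explicit bound for all counts}

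Proposition~\ref{prop:two} gives formulas without unspecified constants.

\begin{corollary}\label{cor:explicit}
Let $0<\alpha<1$. The following statements hold for every $n$ and every source.
\begin{itemize}
\item[(i)] Let $\hat q(k)=I^{-1}_{\alpha/2}(k,n-k+1)$ and $\hat q(0)=0$. For every threshold $p$ fixed in advance, $P(\qb\leq p<\hat q(S_n))\leq\alpha$. In particular, if $\qb$ is deterministic, then $P(\qb\geq\hat q(S_n))\geq1-\alpha$.
\item[(ii)] Let $0\leq k_1\leq k_2\leq n$ be integers with $k_2\geq1$, and let
\begin{equation}
b=k_2-(n+k_2-k_1)\,I^{-1}_{\alpha/2}(k_2,n-k_1+1).
\end{equation}
Then $P(\qb<\Tb-b/n,\ k_1\leq S_n\leq k_2)\leq\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Proposition~\ref{prop:two} with $a=np$ and the smallest $k$ such that $\hat q(k)>p$, if there is one. For (ii), append $k_2-k_1$ deterministic rounds that raise the count to $k_2$ when $k_1\leq S_n\leq k_2$. Then apply Proposition~\ref{prop:two} with $k=k_2$ and $a=k_2-b$.
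\end{proof}

Halving $\alpha$ therefore repairs the Clopper-Pearson bound when the claim to be certified is chosen before the experiment. Part (ii), combined with a union bound over blocks of counts, can be used outside $\cC_\eta$.

\section{Illustrations}

We first evaluate the error of the independent-trial bound of~\cite{Mattner15,BS22} under memory. Let $0<p_1<p_2<1$ and $\theta_*=\max(\theta(p_1),\theta(p_2))>0$.

\begin{corollary}\label{cor:cp}
Let $\hat q$ be the Clopper-Pearson bound at level $\alpha$, and let $\cC$ consist of the counts in $[p_1n,p_2n]$. For small $\alpha$ and $n\geq\log^4(1/\alpha)$, with constants depending only on $p_1$ and $p_2$,
\begin{equation}
\cE(\hat q,\cC)\asymp\alpha\left(\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\right)^{\theta_*}.
\end{equation}
\end{corollary}

\begin{proof}
With $H=\log(1/\alpha)$, the norm is $\alpha R$, where $1<R\leq2H$ solves $\sum_JR^{-1/\theta_J}=1$. The function $1/\theta$ attains its minimum on $[p_1,p_2]$ only at endpoints, where its derivative is nonzero. Thus $R\to\infty$ with $H$, and the sum is comparable to $R^{-1/\theta_*}H/\log R$. This gives $R\asymp(H/\log H)^{\theta_*}$.
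\end{proof}

In particular, no Buehler-optimal bound exists under memory for small $\alpha$ and $n\geq\log^4(2/\alpha)$. By Proposition~\ref{prop:two}, the step function that jumps from $0$ to $I^{-1}_{\alpha/2}(k,n-k+1)$ at $k$ is valid for each $k$. A largest valid bound would dominate the Clopper-Pearson bound at level $\alpha/2$, whose error exceeds $\alpha$ by Corollary~\ref{cor:cp}.

\subsection{Application to Kato's inequality}

Let $\tau_p(x)=\sigma(p)+\sigma'(p)(x-p)$ be the tangent to $\sigma$ at a guessed frequency $p\in(0,1)$. For $H\to\infty$ and $n\geq H^4$, Theorem~1 of~\cite{Kato20} gives
\begin{equation}\label{eq:kato}
P\Big(\Tb-\qb>\sqrt{2H/n}\;\tau_p(\Tb)\Big)\leq(1+o(1))\,e^{-H}.
\end{equation}
Section~6 of that work asks whether $\tau_p$ can be replaced by its envelope $\sigma$. For binary variables we can answer this question, and also find the factor missing from Eq.~\eqref{eq:kato}.

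\begin{corollary}\label{cor:kato}
For large $H$ and $n\geq H^4$, with constants depending only on $p$, $p_1$ and $p_2$,
\begin{align}
\sup_{\rm sources}P\Big(\Tb-\qb>\sqrt{2H/n}\;\tau_p(\Tb)\Big)&\asymp e^{-H}H^{-2p(1-p)},\label{eq:missing}\\
\sup_{\rm sources}P\Big(\Tb-\qb>\sqrt{2H/n}\;\sigma(\Tb),\ p_1\leq\Tb\leq p_2\Big)&\asymp e^{-H}H^{\theta_*-1/2}(\log H)^{-\theta_*}.\label{eq:envelope}
\end{align}
\end{corollary}

\begin{proof}
For the envelope, Eq.~\eqref{eq:cramer} gives $\alpha_k\asymp H^{-1/2}e^{-H}$, and the computation of Corollary~\ref{cor:cp} gives Eq.~\eqref{eq:envelope}.

The tangent $\tau_p$ is bounded below by a positive constant on $[0,1]$. For $\eta$ small, it exceeds $\sqrt2\,\tau_\eta$ on $[0,\eta]$ and $\sqrt2\,\tau_{1-\eta}$ on $[1-\eta,1]$. By Kato's inequality with $2H$ in place of $H$, these frequencies contribute $O(e^{-2H})$. For the other frequencies $x=k/n$, Eq.~\eqref{eq:cramer} gives
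\begin{equation}
\alpha_k\asymp H^{-1/2}\exp\Big(-H-\frac{H(x-p)^2}{4\sigma(p)^2\sigma(x)^2}\Big).
\end{equation}
Cells further than $H^{-1/3}$ from $p$ are negligible by (N1). On the others, (N2) allows us to use the exponent $\theta(p)$. The Gaussian profile has a width of order $\sqrt H$ cells, so $\|\bm\alpha\|\asymp H^{-1/2}e^{-H}H^{\theta(p)/2}$. Since $1-\theta(p)=4p(1-p)$, this is Eq.~\eqref{eq:missing}.
\end{proof}

For independent trials the missing factor is of order $H^{-1/2}$ at every $p$~\cite{Talagrand95}. By Eq.~\eqref{eq:missing}, this factor survives in full under memory only at $p=1/2$. By Eq.~\eqref{eq:envelope}, the envelope has error below $e^{-H}$ for large $H$ if and only if $\theta_*\leq1/2$, that is,
\begin{equation}
[p_1,p_2]\subset\Big[\frac{2-\sqrt2}4,\frac{2+\sqrt2}4\Big].
\end{equation}
This interval happens to be the range of quantum winning probabilities of the CHSH game. At the upper end of that range, the nominal levels in Eq.~\eqref{eq:intro} add in quadrature.

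\appendix

\section{Variable exponent norm and binomial tails}\label{app}

The quantity~\eqref{eq:norm} is increasing in each entry, homogeneous, and unaffected by zero entries. It has the following further properties.

(N1) \emph{It is subadditive, and $\max_jv_j\leq\|v\|\leq\sum_jv_j$.} Suppose that $v_j\leq a\rho_j^{\theta_j}$ and $v_j'\leq a'(\rho_j')^{\theta_j}$. By concavity, $v_j+v_j'\leq(a+a')(\rho_j'')^{\theta_j}$ with $\rho''=(a\rho+a'\rho')/(a+a')$. The two bounds follow, since a vector with one nonzero entry has that entry as its norm.

(N2) \emph{If $v$ has at most $\kappa$ nonzero entries, changing each exponent by at most $\delta\leq1$ changes $\|v\|$ by a factor of at most $(1+\delta)(2\kappa/\delta)^\delta$.} To see this, replace $\rho_j$ by $(\rho_j+\delta/\kappa)/(1+\delta)$. The new weight is at least $\rho_j/(1+\delta)$ and at least $\delta/(2\kappa)$.

(N3) \emph{Suppose that all exponents lie in $[\theta_-,\theta_+]\subset[0,1]$, and partition the indices into groups $G$. Then $\|v\|$ lies between the $\ell^{1/\theta_-}$ and $\ell^{1/\theta_+}$ norms of the vector $(\|v_G\|)_G$.} Write $\rho_j=\rho_G\rho_{j|G}$, where $\rho_G$ is the total weight of $G$, and use $\rho_G^{-\theta_-}\leq\rho_G^{-\theta_j}\leq\rho_G^{-\theta_+}$. Then optimize, first within the groups and then over $(\rho_G)$.

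We also use the classical moderate deviation estimate for the binomial distribution~\cite{Feller68}. Let $k/n$ stay in a compact subset of $(0,1)$, and let $u=b/(\sigma(k/n)\sqrt n)$. Uniformly as $u\to\infty$ with $u^3/\sqrt n\to0$,
\begin{equation}\label{eq:cramer}
I_{(k-b)/n}(k,n-k+1)=(1+o(1))\frac{e^{-u^2/2}}{u\sqrt{2\pi}} .
\end{equation}
The condition $u^3/\sqrt n\to0$ holds whenever $u=O(\sqrt H)$, $n\geq H^4$ and $H\to\infty$.

\end{document}
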